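# The TSP with Balas's Precedence Constraints and $b$-Bit Costs in Time $O(2^k n\,b\log k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Number $n$ cities and fix an integer $k\ge2$. We study the symmetric or asymmetric traveling salesman problem in which every city must come before all cities whose number exceeds its own by $k$ or more. Balas solved it in time $O(k^22^kn)$ by searching a network with about $k2^{k-2}n$ nodes, and Simonetti developed the method for city-specific values of $k$.

For costs that are $b$-bit integers, we give a deterministic word RAM algorithm with running time $O(2^kn\,b\log k)$. If the costs are polynomial in $k$, the factor $k^2$ becomes $\log^2k$. Whenever $b=o(k/\log k)$, the time per city is asymptotically smaller than the number of nodes in a typical layer of the network. The algorithm also handles city-specific values.

We then show that, for polynomially bounded integer costs, time $(2-\varepsilon)^kn^{O(1)}$ is attainable for some $\varepsilon>0$ if and only if the pathwidth version of the Strong Exponential Time Hypothesis fails. The hard instances are symmetric and metric. Finally, we remove the group size from the exponent of Simonetti's bound for the prize-collecting model.

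# Chapter 1. Introduction

## 1.1 Background

An instance of the traveling salesman problem (TSP) consists of cities $N=\{1,\dots,n\}$ and travel costs $c_{ij}$. A tour leaves the home city 1, visits every other city once, and returns. We write $\pi(i)$ for the position of city $i$. Finding a cheapest tour is NP-hard, but it becomes tractable if the tour must stay close to the numbering. Balas [3] imposed the condition

- (i) $\pi(i)<\pi(j)$ whenever $i+k\le j$.

**Theorem 1.1.1** [3] *Under condition (i), an optimal tour can be found in time $O(k^22^kn)$.* □

The algorithm finds a shortest path in a layered network whose typical layer has $(k+1)2^{k-2}$ nodes. Simonetti [15] (see also [4]) implemented it for the more general condition

- (ia) $\pi(i)<\pi(j)$ whenever $i+k(i)\le j$,

where the $k(i)$ are positive integers, and applied it to time windows, scheduling and local search. With $D(h):=\max\{k(i):i\le h<i+k(i)\}$, his bound on the work [15, Theorem 2.2.4] is of order
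$$\sum_h D(h-1)(D(h)+1)2^{D(h)-2}.$$

We know of no published improvement of Theorem 1.1.1, but two lines of work bear on it.

The first concerns the factor $k^2$. Stoian [16] rewrote the recursion of Bellman, Held and Karp [5, 10] as a sequence of min-plus matrix products, and suggested preprocessing the cost matrix. Combined with subcubic min-plus multiplication [1], that approach lowers a quadratic factor by a small power. However, any method that spends a step on each node needs $\Omega(k2^k)$ steps per typical layer, no matter how quickly it does the minimizations.

The second concerns the factor $2^k$. The Exponential Time Hypothesis was refuted in 2026 (see [9]), and the unconstrained TSP now has randomized algorithms that are subexponential in $n$ [12, 19]. This raises the question whether the base 2 in Theorem 1.1.1 can be lowered.

## 1.2 Results

Since the home city comes first, we may set $k(1):=1$. Define
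$$Z_h:=\{i:i\le h<i+k(i)\},\qquad z_h:=|Z_h|.$$
The least member of $Z_h$ shows that $z_h\le D(h)$. Under (i) we have $z_h\le k$.

We use the standard word RAM, with words of $\Omega(\max_hz_h+\log(nb))$ bits. This only says that a word can hold an address, as the earlier algorithms also require. Costs are read as needed and do not have to fit in a word. Logarithms are binary.

**Theorem 1.2.1** *A TSP with condition (ia) and costs in $\{0,\dots,2^b-1\}$, $b\ge1$, can be solved deterministically in time*
$$O\Big(b\sum_{h=1}^n2^{z_h}\log(2z_h)\Big).$$
*Under condition (i) with $k\ge2$, this is $O(2^kn\,b\log k)$.*

This improves Theorem 1.1.1 whenever $b=o(k^2/\log k)$, even if the older algorithm is charged only one step per operation on costs. It goes below the node count whenever $b=o(k/\log k)$. We claim no improvement of Theorem 1.1.1 for arbitrary real costs.

The *primal pathwidth SETH* (pw-SETH) of Lampis [13] asserts that there is no $\varepsilon>0$ for which 3-SAT can be decided in time $(2-\varepsilon)^w|\phi|^{O(1)}$, given a path decomposition of the formula $\phi$ of width $w$. Such a decomposition is a sequence of *bags* of at most $w+1$ variables, in which each variable occupies consecutive bags and each clause has all its variables in some bag. The pw-SETH follows from the hypothesis that satisfiability with $\nu$ variables and unbounded clause length has no $(2-\varepsilon)^\nu|\phi|^{O(1)}$ algorithm. That hypothesis remains open after the 2026 refutations [20].

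**Theorem 1.2.2** *The following are equivalent.*

1. *The pw-SETH is false.*
2. *For some $\varepsilon>0$, symmetric TSP's with condition (i) and costs in $\{4,\dots,8\}$ can be solved in time $(2-\varepsilon)^kn^{O(1)}$.*
3. *For some $\varepsilon>0$, all TSP's with condition (i) and $b$-bit costs can be solved in time $(2-\varepsilon)^k(2^bn)^{O(1)}$.*

Chapters 2 and 3 prove these theorems. Chapter 4 treats the prize-collecting model.

# Chapter 2. The Algorithm

The algorithm treats all states with the same set of visited cities at once, one bit position at a time. Its main component is a finite automaton that computes min-plus products and is small enough to tabulate. This combines bit scaling, as in Gabow [8] and recently [12, 19], with table lookup, as in [2, 17].

Throughout the chapter, $W:=2^b-1$, $L:=b+2$ and $c_{jj}:=0$.

## 2.1 Dividing the Dynamic Program into Stages

Call $P\subseteq N$ *closed* if $j\in P$ and $i+k(i)\le j$ imply $i\in P$. A tour is feasible exactly when all its initial segments are closed. Let $B_h:=\{i:i+k(i)\le h\}$.

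**Proposition 2.1.1** *The closed sets with largest member $h$ are the sets $P=B_h\cup S$ with $h\in S\subseteq Z_h$. For $j\in P$, the set $P\setminus\{j\}$ is closed if and only if $j\in S$.*

**Proof.** The sets $B_h$ and $Z_h$ partition $\{1,\dots,h\}$, and a closed set containing $h$ must contain $B_h$. Every city that must precede a city numbered at most $h$ lies in $B_h$. Hence $B_h\cup S'$ is closed for every $S'\subseteq Z_h$. Both claims follow. □

For such a $P$ and $j\in S$, let $f(P,j)$ be the least cost of a path that starts at 1, visits exactly $P$, obeys (ia) and ends at $j$. For any city $l$, put
$$g(P,l):=\min_{j\in S}\,\big(f(P,j)+c_{jl}\big).\tag{2.1}$$
The usual recursion [5, 10] reads
$$f(\{1\},1)=0,\qquad f(P,j)=g(P\setminus\{j\},j)\quad\text{if }|P|\ge2.\tag{2.2}$$
An optimal tour costs $g(N,1)$. These numbers grow with $n$, but we will need only their last $L$ bits.

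**Proposition 2.1.2** *For $j,j'\in S$, we have $|f(P,j)-f(P,j')|\le2W$.*

**Proof.** Suppose $j\ne j'$. Then $h\ge2$, so $1\notin S$. In an optimal path for $f(P,j)$, move $j'$ to the end. No city of $P$ is required to follow $j'$, so the path stays feasible. It has at most two new arcs, and costs are nonnegative. Thus $f(P,j')\le f(P,j)+2W$, and symmetry completes the proof. □

Given $P$, define
$$\theta:=f(P,h)-2W,\qquad x_j:=\begin{cases}f(P,j)-\theta&\text{if }j\in S,\\ 2^L-1&\text{if }j\in Z_h\setminus S.\end{cases}$$
By Proposition 2.1.2, $0\le x_j\le4W<2^L$ for $j\in S$. So $x$ can be recovered exactly from the residues of the $f(P,j)$ modulo $2^L$. Since $x_h+c_{hl}\le3W<2^L-1$, we have
$$g(P,l)=\theta+\min_{j\in Z_h}(x_j+c_{jl}),\tag{2.3}$$
with the same minimizers as (2.1). From now on, **all values of $f$, $g$ and $\theta$ are stored modulo $2^L$.**

*Stage $h$* handles the closed sets $P=B_h\cup S$ with largest member $h$. Its input consists of the values $f(P,h)$. Its output is a table, indexed by the bit mask of $S$ in $Z_h$, that contains

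1. $f(P,j)$ for $j\in S$;
2. $g(P,l)$ for every city $l\in Z_h\cup\{h+1,\dots,h+z_h\}$.

Within a stage, (2.3) is a min-plus product of a varying vector with one fixed matrix.

## 2.2 Computing Min-Plus Products by Table

Let $z\ge64$. Fix a matrix $(c_{jl})$ with $z$ rows, at most $2z$ columns, and entries in $\{0,\dots,2^L-1\}$.

A vector of at most $2z$ integers is *sliced* if, for each $t$, one word holds bit $t$ of all its entries. For sliced vectors with $O(L)$-bit entries, componentwise addition, subtraction and minimum take $O(L)$ time: run the usual circuit of size $O(L)$, with one word operation per gate. The same time suffices to read or write one entry, to form a constant vector, or to overwrite the entries selected by a mask.

Set
$$d:=\Big\lfloor\frac{z}{6\log(2z)}\Big\rfloor\ge1,$$
and fix a block $J$ of at most $d$ consecutive rows. For $x\in\{0,\dots,2^L-1\}^J$ and $0\le t\le L$, define
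$$x_j^t:=\lfloor x_j/2^t\rfloor,\qquad c_{jl}^t:=\lfloor c_{jl}/2^t\rfloor,\qquad y_l^t:=\min_{j\in J}(x_j^t+c_{jl}^t).$$
The *pattern* of $x$ at level $t$ is the matrix
$$\sigma_{jl}^t:=\min\{2,\;x_j^t+c_{jl}^t-y_l^t\}.$$
Thus $y^L$ and $\sigma^L$ are zero, while $y^0$ is the product we want for this block. The patterns will be the states of the automaton.

**Proposition 2.2.1** *Let $1\le t\le L$, and let $\xi_j$ and $\gamma_{jl}$ be bit $t-1$ of $x_j$ and $c_{jl}$. Then $\delta_l^t:=y_l^{t-1}-2y_l^t$ lies in $\{0,1,2\}$, and*
$$\delta_l^t=\min_{j\in J}\,(2\sigma_{jl}^t+\xi_j+\gamma_{jl}),\qquad
\sigma_{jl}^{t-1}=\min\{2,\;2\sigma_{jl}^t+\xi_j+\gamma_{jl}-\delta_l^t\}.\tag{2.4}$$

**Proof.** Write $s_{jl}:=x_j^t+c_{jl}^t-y_l^t\ge0$. Then
$$x_j^{t-1}+c_{jl}^{t-1}=2y_l^t+2s_{jl}+\xi_j+\gamma_{jl},$$
so (2.4) holds with $s_{jl}$ in place of $\sigma_{jl}^t$. Each column has some $s_{jl}=0$, which gives $0\le\delta_l^t\le2$.

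It remains to see that replacing an entry $s_{jl}\ge2$ by 2 changes nothing. Before and after the replacement, $2s_{jl}+\xi_j+\gamma_{jl}$ is at least 4. It therefore does not attain the first minimum, and it is still at least 2 after $\delta_l^t$ is subtracted. □

A pattern has up to $2dz$ entries, yet only a few patterns can occur.

**Proposition 2.2.2** *For fixed $J$ and $t$, there are at most $(4z^3)^d$ patterns.*

**Proof.** We have
$$s_{jl}=\max_{j'\in J}\,(x_j^t+c_{jl}^t-x_{j'}^t-c_{j'l}^t).$$
Consider the hyperplanes in $\mathbb R^J$ given by
$$X_j+c_{jl}^t-X_{j'}-c_{j'l}^t=\tau,$$
for $j\ne j'$, all columns $l$, and $\tau\in\{\frac12,\frac32\}$. The integer point $x^t$ lies on none of them, and the open region containing it determines its pattern. There are $M<4z^3$ hyperplanes. In dimension at most $d$ they create at most $\sum_{i\le d}\binom Mi\le(M+1)^d$ regions. □

**Theorem 2.2.3** *After deterministic preprocessing in time $O(L2^z)$, the sliced vector $\big(\min_j(x_j+c_{jl})\big)_l$ can be computed from any sliced $x\in\{0,\dots,2^L-1\}^z$ in time $O(L\log z)$.*

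**Proof.** Split the rows into $\lceil z/d\rceil=O(\log z)$ blocks. For each block, start from the zero pattern at level $L$ and work downward. Apply (2.4) to every pattern of level $t$ and every $\xi\in\{0,1\}^J$. The results are exactly the patterns of level $t-1$. Sort them, remove duplicates and number them.

For each pair consisting of a pattern number and a vector $\xi$, store the number of the next pattern and two words. The first word marks the columns with $\delta_l^t\ge1$, and the second marks those with $\delta_l^t=2$. By Proposition 2.2.2, the number of pairs per block and level is at most
$$2^d(4z^3)^d=(2z)^{3d}\le2^{z/2}.$$
Preprocessing therefore takes time $L2^{z/2}z^{O(1)}=O(L2^z)$.

Given $x$, follow these tables from level $L$ to level 0. Each $\xi$ is a field of one slice of $x$, so a step takes constant time. Since
$$y^0=\sum_{t=1}^L2^{t-1}\delta^t,$$
the two sequences of words that we read are the slices of two vectors with sum $y^0$. One addition gives $y^0$, with $L+1$ bits per entry. Finally, take the componentwise minimum over the blocks. □

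## 2.3 Solving One Stage

By (2.2), the entries of each output vector are needed by different sets. Delivering them one at a time would bring back the factor $z$. We avoid this by treating sets in batches whose entries travel together.

We use the standard fact that a bit matrix with at most $z$ rows and columns, stored one row per word, can be transposed in time $O(z\log z)$ [6]. To do so, pad its order to a power of two. Then, for each $i$, exchange bit $i$ of the row index with bit $i$ of the column index. One exchange takes a constant number of masks and shifts for each pair of rows whose indices differ only in bit $i$.

**Theorem 2.3.1** *Given its input, stage $h$ can be solved in time $O(L2^{z_h}\log(2z_h))$. Any entry of the resulting table can be read in time $O(L)$.*

**Proof.** Write $Z=Z_h$ and $z=z_h$, and abbreviate $B_h\cup S$ to $S$ in the arguments of $f$ and $g$. If $z<64$, evaluate (2.2) and (2.3) directly in time $O(L)$.

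Otherwise, carry out the preprocessing of Theorem 2.2.3. Choose $Y\subseteq Z\setminus\{h\}$ of size $r:=\lceil2\log z\rceil$. For each cardinality, divide the subsets of $Y$ of that cardinality into lists of length $z$, with at most one shorter list. Since $r+1\le z\le2^r/z$, there are at most $2^{r+1}/z$ lists.

A *batch* $(T,\Lambda)$ is given by a list $\Lambda$ and a set $T$ with $h\in T\subseteq Z\setminus Y$. Its members are the sets $T\cup U$ with $U\in\Lambda$. Every $S$ belongs to exactly one batch, and there are at most $2^z/z$ batches. All members of a batch have the same cardinality, and we process the batches in increasing order of that cardinality.

For $0\le t<L$, let $F_t(T,\Lambda)$ and $G_t(T,\Lambda)$ be bit matrices with rows $U\in\Lambda$ and columns $j\in Z$. Their entries are bit $t$ of $f(T\cup U,j)$ and of $g(T\cup U,j)$, respectively. Entries of $F_t$ with $j\notin T\cup U$ are zero. A batch is processed as follows.

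1. For $j\in T\setminus\{h\}$, equation (2.2) says that column $j$ of $F_t(T,\Lambda)$ equals column $j$ of $G_t(T\setminus\{j\},\Lambda)$. Copy each such column as one word, and set the other columns to zero. Transpose, so that each row occupies a word.
2. For each $U\in\Lambda$, insert the at most $r+1$ missing values individually. The value for $j=h$ is part of the input. The value for $j\in U$ is $g((T\cup U)\setminus\{j\},j)$, which is already in the table.
3. The rows indexed by $U$ now form the sliced vector $f(T\cup U,\cdot)$. For each $U$, form $\theta$ and $x$, and evaluate (2.3) by Theorem 2.2.3. Store the sliced vectors $f$ and $g$ in the table.
4. Transpose each $G_t(T,\Lambda)$ and keep its columns for later batches.

Apart from the input, steps 1 and 2 refer only to sets of smaller cardinality. Each of the four steps takes time $O(Lz\log z)$. Multiplying by the number of batches gives the bound. □

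## 2.4 Linking the Stages

**Proof of Theorem 1.2.1.** Process the stages in the order $h=1,\dots,n$. The sorted list $Z_h$ is obtained from $Z_{h-1}$ in time $O(z_{h-1})$. The input of stage 1 is 0.

For $h\ge2$ and $P=B_h\cup S$, we need $f(P,h)=g(P\setminus\{h\},h)$. Let
$$u:=\max(P\setminus\{h\}),\qquad \Delta:=h-u.$$
If $\Delta\le z_u$, the value is in the table of stage $u$. Otherwise we evaluate (2.3) directly from at most $z_u<\Delta$ entries of that table. In either case the time is $O(\Delta L)$.

The $\Delta-1$ cities between $u$ and $h$ are outside $P$, so they lie in $Z_h\setminus S$. Also $h\in S$. Hence $\Delta\le z_h$, and at most $2^{z_h-\Delta}$ sets $S$ have a given $\Delta$. The input of stage $h$ is thus obtained in time
$$\sum_{\Delta\ge1}2^{z_h-\Delta}\,O(\Delta L)=O(L2^{z_h}),$$
provided that we know where to look in the table of stage $u$.

The required index is the mask of
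$$(P\setminus\{h\})\cap Z_u=(S\setminus\{h\})\cup(Z_u\setminus Z_h).$$
For fixed $h$ and $u$, the cities of $Z_h$ below $u$ may be put into $S$ freely, and the membership of all other cities is fixed. List these sets in Gray code order, so that consecutive sets differ in one city. Both masks can then be maintained in constant amortized time, after a setup costing $O(z_h+z_u)$.

Charge this setup to the stage $v\in\{u,h\}$ with the larger $z_v$. Since $h-u\le z_h\le z_v$, stage $v$ is charged at most $2z_v$ times. All setups together cost $O(\sum_vz_v^2)$.

To recover a tour, start with $(P,l)=(N,1)$. Find a minimizer $j$ in (2.3), record it as the predecessor of $l$, and continue with $(P\setminus\{j\},j)$ until $j=1$. At most $z_h$ of these steps occur in stage $h$, so the total time is $O(L\sum_hz_h^2)$. Adding the bounds of Theorem 2.3.1 and using $L=O(b)$ completes the proof. □

# Chapter 3. The Base of the Exponent

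## 3.1 From Formulas to Tours

As in the lower bounds of Lokshtanov, Marx and Saurabh [14], each variable is represented by a path with two alternating states. Here the path runs through cities $v,v+k,v+2k,\dots$, so each variable of a bag uses only one unit of $k$.

**Theorem 3.1.1** *From a CNF formula $\phi$ with a path decomposition of width $w$, one can construct in polynomial time a number $\Gamma$ and a symmetric TSP with condition (i), $k=w+5$ and costs in $\{4,\dots,8\}$, such that $\phi$ is satisfiable if and only if some feasible tour costs at most $\Gamma$.*

Such costs automatically obey the triangle inequality.

**Proof.** By repeating bags, give each clause a bag of its own that contains its variables. Suppose a clause has a nonempty positive part $C^+$ and a nonempty negative part $C^-$. Replace it by $C^+\vee y$ and $C^-\vee\neg y$, where $y$ is new, and replace its bag by two copies with $y$ added.

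We now have bags $X_1,\dots,X_m$ of size at most $w+2=k-3$. Each owns at most one clause, and each clause is purely positive or purely negative. Scanning from left to right, assign each variable $x$ a column $r(x)\in\{1,\dots,k-3\}$ so that variables sharing a bag get different columns.

*Construction.* After the home city come $4m$ rows of $k$ consecutively numbered cities. Row $t$ consists, in order, of
$$a_t,\ q_t,\ v_{t,1},\dots,v_{t,k-3},\ e_t.$$
If $x$ occupies bags $u$ through $u'$, its *chain* consists of the cities $v_{t,r(x)}$ with $4u-3\le t\le4u'$. Chains are disjoint. The cities of a chain other than its first and last are called *inner*.

We give rewards to three kinds of unordered pairs.

1. The *marker* $\{a_t,e_t\}$ has reward 3.
2. Two consecutive cities of a chain form a *link*. Its reward is 2 for each of the two that is inner.
3. For a clause owned by bag $u$, put $t:=4u-2$ if it is positive and $t:=4u-1$ if it is negative. Its *clause city* is $q_{t+1}$. For each variable $x$ of the clause, the *clause pair* $\{q_{t+1},v_{t,r(x)}\}$ has reward 1. Note that $v_{t,r(x)}$ is inner.

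All other pairs have reward 0. The cost of a pair is 8 minus its reward. With $I$ inner cities and $K$ clauses, put
$$R:=12m+2I+K,\qquad\Gamma:=8n-R.$$

*From an assignment to a tour.* In the chain of a true variable, select the links whose lower-numbered end is in an even row. For a false variable, use the odd rows. The selected links are disjoint and cover all inner cities. For each clause, choose a satisfying variable $x$ and call the city $v_{t,r(x)}$ of item 3 its *witness*. A witness is the lower end of a selected link.

For $t=1,\dots,4m$, visit $a_t$, then $e_t$, and then the still unvisited cities of row $t$ in increasing order. Make two kinds of insertion: immediately before a witness visit its clause city, and immediately after the lower end of a selected link visit its upper end.

Condition (i) asks that each city $j$ follow all cities numbered at most $j-k$. For a city of row $t$ visited in round $t$, this holds because all earlier rows are complete. An inserted $q_{t+1}$ follows all cities up to $q_t$. An inserted upper end $v+k$ follows all cities up to $v$. The tour is therefore feasible, and it earns at least $R$.

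*From a tour to an assignment.* Take a feasible tour and distribute its reward as credit. A marker credits its row. A link credits each inner end with 2. A clause pair credits whichever of its cities is visited first, so a clause city receives at most 1.

By (i), links are traversed from the lower end to the upper end. Consider an inner city in row $t$. Its entering arc gives it credit only if that arc is a link from row $t-1$, and then gives 2. Its leaving arc gives it credit only if that arc goes to row $t+1$, and then gives 2 for a link or 1 for a clause pair. Call the city *doubled* if both arcs give it credit.

By (i), all of row $t-1$ precedes all of row $t+1$. A doubled city is therefore the only city visited after all of row $t-1$ and before all of row $t+1$. In particular, row $t$ has at most one doubled city.

Moreover, (i) puts all of row $t-1$ before $e_t$ and all of row $t+1$ after $a_t$. If the marker is used, then $a_t$ and $e_t$ are adjacent, so both lie between those two rows. In that case row $t$ has no doubled city.

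It follows that row $t$ and its $I_t$ inner cities together receive at most $2I_t+3$ if the marker is used, and at most $2I_t+2$ otherwise. Hence a tour earning at least $R$ must satisfy all of the following:

- Every marker is used, so no city is doubled.
- Every inner city receives 2, and thus lies on exactly one used link.
- Every clause city $q_{t+1}$ is immediately followed by $v_{t,r(x)}$ for some variable $x$ of its clause.

The used links therefore alternate along each chain. Make $x$ true exactly when their lower ends are in even rows. The city $v_{t,r(x)}$ that follows a clause city is not entered by a link, so it is the lower end of a used link. By the choice of the parity of $t$, the variable $x$ satisfies the clause. □

The same construction shows that saving every power of $k$ would yield a circuit lower bound that, to our knowledge, is open.

**Corollary 3.1.2** *Suppose there is a constant $\alpha$ such that, for every $\beta$, the instances of Theorem 3.1.1 can be solved deterministically in time $O(2^kn^\alpha/k^\beta)$. Then NEXP does not have polynomial-size Boolean formulas.*

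**Proof.** Williams [18] showed that the conclusion holds if satisfiability of polynomial-size formulas in $\nu$ variables can be decided in time $O(2^\nu/\nu^\beta)$ for every $\beta$.

Balance such a formula to fan-in two and depth $O(\log\nu)$, and convert it to CNF with one new variable per gate. Traverse the formula depth first. At each step, form a bag from all inputs, the gates on the path to the root, and their children. This is a path decomposition of width $\nu+O(\log\nu)$. Theorem 3.1.1 then gives an instance with $k\ge\nu$ and $2^kn^\alpha\le2^\nu\nu^{O(1)}$, where the exponent does not depend on $\beta$. □

## 3.2 From Tours to Formulas

**Proof of Theorem 1.2.2.** Statement 3 implies statement 2, and statement 2 implies statement 1 by Theorem 3.1.1. To derive 3 from 1, we encode a nondeterministic computation with small memory, following the idea of Iwata and Yoshida [11]. We may assume $k\le n$.

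A configuration consists of a pointer $u$, the current city $j$, the cost $\gamma$ so far, and $k$ flags. All cities below $u$ have been visited, and none from $u+k$ on. For $u\le i<u+k$, flag $i\bmod k$ records whether $i$ has been visited. Initially $u=2$, $j=1$, $\gamma=0$, and all flags are clear. There are two kinds of move:

1. Choose a city $i$ with $u\le i<u+k$ whose flag is clear. Set the flag, add $c_{ji}$ to $\gamma$, and put $j:=i$.
2. If the flag of $u$ is set, clear it and increase $u$ by one.

The runs of $2(n-1)$ moves that end with $u=n+1$ produce exactly the feasible tours. Given a bound $\Gamma$, we also require $\gamma+c_{j1}\le\Gamma$ at the end.

For each time, introduce variables for the $k$ flags and for $O(b+\log n)$ *control bits* that describe $u$, $j$, $\gamma$ and the move. Every requirement involves only the control bits of two successive times and, at most, the old and new copies of one flag. Writing out truth tables gives a CNF formula of size $(2^bn)^{O(1)}$.

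For each move and each $\rho=0,\dots,k-1$, form a bag from the control bits of both times, the new flags $0,\dots,\rho$, and the old flags $\rho,\dots,k-1$. This decomposition has width $k+O(b+\log n)$. The usual splitting of long clauses into 3-clauses adds at most 2 to the width.

If the pw-SETH fails, the formula can be decided in time $(2-\varepsilon)^k(2^bn)^{O(1)}$. Binary search on $\Gamma$ gives the optimum, and fixing the variables one by one gives a tour. □

# Chapter 4. Prize-Collecting TSP's

In the model of [15, Chapter 6], the cities are divided into groups $C_1=\{1\},C_2,\dots,C_m$ of size at most $p$, where $p\ge2$. We seek a cheapest tour on $m$ distinct cities, starting at home, such that

- (a) no city of $C_e$ is visited after a city of $C_{e'}$ with $e'\ge e+k$;
- (b) position $i$ is filled from a group $C_e$ with $|e-i|<k$.

Simonetti's bound is $O(mk^3p^22^{kp})$ [15, Theorem 6.2.7]. We remove $p$ from the exponent by applying the known method of weighted representative families, which goes back to Lovász (see Fomin, Lokshtanov, Panolan and Saurabh [7]). In this chapter the costs are arbitrary, and adding or comparing two of them takes one step.

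**Theorem 4.0.1** *The prize-collecting problem with conditions (a) and (b) can be solved deterministically in time $2^{O(k)}mp^2\log p$.*

**Proof.** Let $Y_e:=C_{e-k+1}\cup\dots\cup C_e$, where nonexistent groups are empty, and let $r:=3k-2$. By (b), a tour or partial tour has at most $r$ cities in $Y_e$.

For a partial tour whose highest group is $C_e$, call the set $X$ of its cities in $Y_e$ its *trace*. Its *type* consists of its length, its last city, $e$, and $s:=|X|$.

Work over a prime field of size between $kp+r$ and $2(kp+r)$. Assign distinct Vandermonde vectors $(1,\lambda,\dots,\lambda^{r-1})$ to the cities of $Y_e$ and to $r$ dummy elements. For a trace $X$, let $\mu(X)$ be the vector of the $s\times s$ minors of the matrix formed by its vectors. If $Q$ consists of $r-s$ cities of $Y_e$ or dummies, then $\det[X\,|\,Q]\ne0$ exactly when $X\cap Q=\emptyset$. By Laplace expansion, this determinant is linear in $\mu(X)$.

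Build partial tours one position at a time, extending every retained one in all legal ways. Within each type, sort the candidates by cost. Retain a candidate only if its vector $\mu$ is independent of those already retained. At most $2^r$ are retained per type.

Suppose a candidate with trace $X$ extends to an optimal tour. Let $Q$ be the cities of the remainder that lie in $Y_e$, padded with dummies to size $r-s$. Then $\det[X\,|\,Q]\ne0$. The vector $\mu(X)$ is a linear combination of vectors of retained candidates of no greater cost, so one of these has a trace disjoint from $Q$.

By (a), the remainder uses only groups above $e-k$. It is therefore disjoint from the whole of that retained candidate. Since the type is the same, joining the two gives a feasible tour of no greater cost. By induction on the length, an optimal tour survives.

For each length there are $O(k^3p)$ types, and each retained partial tour has fewer than $2kp$ extensions. This gives $2^{O(k)}p^2$ candidates, each stored by its type, trace, cost and a pointer to its predecessor. Sorting and Gaussian elimination take time $2^{O(k)}\log p$ per candidate. □

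# Chapter 5. Conclusions

For $b$-bit integer costs, the factor $k^2$ in Balas's bound can be replaced by $b\log k$ on a word RAM, with no randomization and with the dependence on $n$ still linear. Under the pw-SETH, the base 2 cannot be lowered, even for metric costs of constant size.

The gain is asymptotic. Our tables come into play only for values of $k$ well beyond those tested in [15], and we make no claim about practical running times. It remains open whether the factor $\log k$ can be removed, and whether the bound can be made sublinear in $b$ without bringing back a power of $k$.
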